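# Sharp Statistical Rates for Wasserstein Consistency Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency models compress a diffusion sampler into a single map. Dou, Chen, Wang and Yang analyze their training through a Wasserstein loss minimized over $R$-Lipschitz students. We determine the worst-case error of the minimizers of their distillation loss. With an exact teacher, $n$ samples in dimension $d\ge3$ and time step $h\le R^{-2}$, this error has order $Rn^{-1/2}h^{-(d-2)/4}$. It grows as the grid is refined, until it reaches $Rn^{-1/d}$ up to a factor $\sqrt{\log R}$. The lower bound holds for every data distribution in the model, and on fine grids no admissible teacher beats $n^{-1/d}$ for fixed $R$. A score error $\delta$ can be multiplied by $R$ even when the teacher's own samples are exact. Finally, using the teacher on the first interval only gives the rate $\delta(n\delta^2)^{-2/(d+2)}$, which is minimax optimal for $n^{-1/2}\le\delta\le n^{-1/(d+4)}$.

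## 1 Introduction

A diffusion model produces each sample through many evaluations of a score network. Consistency models [SDCS23] replace this computation by one learned map. In distillation, a pretrained teacher supervises that map. In isolation, only the data are used.

Dou, Chen, Wang and Yang [DCWY24] gave the first statistical theory of both methods. Their losses compare the *laws* of the student's outputs at adjacent noise levels, whereas the loss of [SDCS23] compares outputs pointwise. For $R$-Lipschitz students on $N$ time intervals, their distillation bound contains a sampling term $RNn^{-1/d}$ and a score error term multiplied by $R$.

Both terms could be artifacts of the proof. A student with zero pointwise loss reproduces its teacher, whatever $n$ and $R$ are. This leads to the question:

> *How much of this bound is real, and what is the best rate obtainable from a teacher and $n$ samples?*

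Our answers are as follows.

- **The sampling term is real.** The factor $N$ can be removed, and coarse grids do much better than $n^{-1/d}$ (Theorem 1). The remaining term is attained with an exact teacher, for every data distribution in the model (Theorem 2).
- **The factor $R$ on the score error is real.** It appears even for a teacher that samples the data distribution exactly (Theorem 3).
- **A different loss is optimal.** Distilling on the first interval and using isolation on all others attains the minimax rate. This rate is polynomially smaller than the score error once $n\delta^2$ is polynomially large (Theorem 4).

### 1.1 Related Work

**Theory of consistency models.** The analyses [LCF23, LHW24] propagate assumed training errors to the generated law. Finite-sample upper bounds for other one-step objectives appear in [Yak26, WWZ26]. These works use pointwise objectives. Distribution-level consistency terms are also used in practice [W+24, ZES25]. We know of no earlier lower bound for the distillation estimator of [DCWY24].

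**Non-identifiability and lower bounds.** Distribution-matching losses are known to be invariant under measure-preserving maps [MAT20, LJTB26]. There the invariance changes the pairing of inputs and outputs but preserves the generated law. Here it changes the generated law. Our construction combines conditional distribution functions, as in the Knothe–Rosenblatt map, with tent maps, which [BT18] use in generative networks. Other negative results concern a Lipschitz budget that is too small [SBDD22] or an unstable sampler [Zho26]. In our examples the budget suffices and the sampler can be exact.

**Wasserstein estimation.** The variance calculation for smoothed empirical measures follows [GGNP20]. The minimax lower bound in Theorem 4 uses the standard bump construction [S+18, NB22]. Its upper bound uses the principle that low-noise score errors cost little in $W_1$ [OAS23]. Applying a learned map to a smoothed empirical measure is also studied in [CS26].

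**Notation.** We write $\gamma$ for the standard Gaussian law and $f_\sharp\mu$ for a push-forward, and we identify laws with their densities. Throughout, $d\ge3$ and $n\ge3$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and on the constants $L,\Lambda$ of Section 4.

## 2 Diffusion Model Preliminary

We use the variance-preserving diffusion with a constant schedule, with time scaled so that
$$m_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t}.$$
Let $p_t$ be the law of $X_t=m_tX+\sigma_tZ$, where $X\sim p$ and $Z\sim\gamma$ are independent. Given i.i.d. data $x^1,\dots,x^n\sim p$, its empirical version is
$$q_t=\frac1n\sum_{i=1}^n\mathcal N(m_tx^i,\sigma_t^2I).$$
The probability flow ODE is
$$\dot x=-b_t(x),\qquad b_t(x)=x+\nabla\log p_t(x).\tag{1}$$
Its solution map $\Phi_{s\leftarrow t}$, from time $t$ back to time $s$, pushes $p_t$ to $p_s$.

The time grid is $\tau_k=\varepsilon+kh$ for $0\le k\le N$, where $\varepsilon\in[0,1]$, $h\in(0,1]$ and $T=\tau_N\ge\log n$. We abbreviate $\Phi_k=\Phi_{\tau_{k-1}\leftarrow\tau_k}$.

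## 3 Distillation Ignores Measure-Preserving Maps

A *teacher* is a sequence of maps $G_k$ approximating $\Phi_k$. Typically $G_k$ solves (1), exactly or numerically, with an estimated score $s_t$. The *exact teacher* is $G_k=\Phi_k$. Put $F_k=G_1\circ\dots\circ G_k$, so that $F_N$ is the teacher's sampler.

A *student* is a sequence of $R$-Lipschitz maps $f_0=\mathrm{id},f_1,\dots,f_N$. It generates the law $(f_N)_\sharp\gamma$. The distillation loss of [DCWY24] is
$$\mathcal L(f)=\sum_{k=1}^NW_1\big((f_k)_\sharp q_{\tau_k},\,(f_{k-1}\circ G_k)_\sharp q_{\tau_k}\big).\tag{2}$$
If every $F_k$ is $R$-Lipschitz, then $f=F$ has zero loss, and hence so does every minimizer. A guarantee for an unspecified minimizer, such as [DCWY24, Theorem 4.1], is therefore a bound on
$$\mathcal E_R=\sup\big\{W_1((f_N)_\sharp\gamma,p):\ f\text{ is a student with }\mathcal L(f)=0\big\}.$$
(Expectations of such suprema may be read as outer expectations.) The following lemma produces other minimizers.

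**Lemma 1 (Insertion).** *Suppose $\operatorname{Lip}F_j\le\Lambda$ for all $j$, and $\operatorname{Lip}(F_k-\mathrm{id})\le\frac12$ for some $k\ge1$. Let $S_+,S_-$ be $R/(4\Lambda)$-Lipschitz maps that preserve $q_{\tau_k}$, map $[0,1]^d$ into itself, and equal the identity outside it. Then*
$$\mathcal E_R\ge\frac14\int(S_+-S_-)\cdot e_1\,d\nu,\qquad \nu=(F_k^{-1}\circ F_N)_\sharp\gamma.$$

*Proof.* The map $F_k$ is a bijection, and both it and its inverse are $2$-Lipschitz. For $S=S_\pm$, define the student
$$f_j=F_j\quad(j<k),\qquad f_j=F_k\circ S\circ F_k^{-1}\circ F_j\quad(j\ge k).$$
For $j\ne k$ we have $f_j=f_{j-1}\circ G_j$. The $k$-th term of (2) compares $(F_k\circ S)_\sharp q_{\tau_k}$ with $(F_k)_\sharp q_{\tau_k}$, and these are equal. So both students have zero loss, and they generate $(F_k\circ S_\pm)_\sharp\nu$.

Test these two laws against the first coordinate of $F_k^{-1}$, clipped to $[0,1]$. Their distance is at least $\frac12\int(S_+-S_-)\cdot e_1\,d\nu$. One of them is at least half that far from $p$. ∎

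## 4 Sharp Statistical Rates of Consistency Models

**Assumption 1 (Data).** The density $p$ is positive and $C^2$, and $\mathbb Ee^{|X|^2/L}\le2$. For all $t\ge0$, both $\nabla\log p_t$ and $\Phi_{0\leftarrow t}$ are $L$-Lipschitz.

**Assumption 2 (Admissible teacher).** For all $k$,
$$\operatorname{Lip}(G_k-\mathrm{id})+|G_k(0)|\le\Lambda h,\qquad \operatorname{Lip}F_k\le\Lambda.$$
The teacher may depend on the data and on $p$.

These correspond to the Gaussian tail, Lipschitz score and Lipschitz solver conditions of [DCWY24]. The first teacher condition holds for exact or Euler solutions whenever $s_t$ is uniformly Lipschitz and bounded at the origin. We take $L$ large in terms of $d$, and $\Lambda$ large in terms of $d$ and $L$. The exact teacher is then admissible by Lemma A.

Measure the teacher's errors by $\delta_k=\int|G_k-\Phi_k|\,dp_{\tau_k}$. If $G_k$ solves the ODE with an $L$-Lipschitz score $s_t$, Grönwall's inequality along the true trajectories gives
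$$\delta_k\lesssim\int_{\tau_{k-1}}^{\tau_k}\|s_t-\nabla\log p_t\|_{L^2(p_t)}\,dt.\tag{3}$$

**Consistency distillation.** Let $\sigma=\sigma_{\tau_1}\asymp\sqrt{\varepsilon+h}$, and define
$$\omega_n(r)=\min\{n^{-1/d},\ n^{-1/2}r^{1-d/2}\}.$$

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for $R\ge\Lambda$,*
$$\mathbb E\mathcal E_R\lesssim R\,\omega_n(\sigma)+R\sum_{k=1}^N\mathbb E\delta_k+\varepsilon.$$
*For the exact teacher, we also have $\mathbb E\sup_{\mathcal L(f)=0}\mathrm{TV}((f_N)_\sharp\gamma,p_\varepsilon)\lesssim(n\sigma^d)^{-1/2}$, uniformly in $R$.*

**Theorem 2 (Main theorem: lower bound).** *There are constants $c_0,C_0>0$ such that the following holds for every $p$ satisfying Assumption 1. Let $R\ge C_0$ and $\rho=\max\{\sigma,(\log R/n)^{1/d}\}$.*

*(a) If $\rho\le c_0$, the exact teacher satisfies*
$$\mathbb E\mathcal E_R\gtrsim\min\{R,1/\rho\}\,\omega_n(\rho).\tag{4}$$

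*(b) If $\rho\le c_0n^{-1/(d+4)}$, every admissible teacher satisfies $\mathbb E\mathcal E_R\gtrsim\omega_n(\rho)$. It satisfies (4) whenever its own sampler has $\mathbb EW_1((F_N)_\sharp\gamma,p)\le c_0\omega_n(\rho)$.*

**Remark 1 (The rate).** Take the exact teacher, $\varepsilon=0$ and $R$ above a constant. Theorems 1 and 2 give
$$\mathbb E\mathcal E_R\asymp Rn^{-1/2}h^{-(d-2)/4}\qquad\text{if }(\log R/n)^{2/d}\le h\le R^{-2},$$
$$\frac{Rn^{-1/d}}{\sqrt{\log R}}\lesssim\mathbb E\mathcal E_R\lesssim Rn^{-1/d}\qquad\text{if }h\le(\log R/n)^{2/d}\le R^{-2}.$$
Refining the grid thus increases the worst-case error. By contrast, zero pointwise loss forces $f_k=F_k$, because $q_{\tau_k}$ has full support. The error is then $O(e^{-T})$ for any sample.

**Remark 2 (Large $R$).** The test function in Lemma 1 takes values in $[0,1]$. So (4) also holds for the transport cost $\min\{1,|x-y|\}$, whose transport distance is bounded by both $W_1$ and TV. For that cost, with the exact teacher, $\varepsilon=0$ and $(\log n/n)^{1/d}\le\sigma\le c_0$, the worst-case error has order
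$$\min\{1,R\sigma\}\,(n\sigma^d)^{-1/2}$$
for all $R\ge C_0$. For $R>n$, this uses monotonicity in $R$.

**Theorem 3 (Amplification of score error).** *Let $p=\gamma$, $\delta\le c_0$ and $n,R\ge C_0$. On every grid there is a deterministic score estimate with*
$$\sup_{t,x}|s_t(x)-\nabla\log p_t(x)|\le\delta$$
*whose ODE maps form an admissible teacher with $\sum_k\delta_k\lesssim\delta$ and $F_N=\mathrm{id}$, and for which*
$$\mathbb E\mathcal E_R\gtrsim\min\{1,R\delta\}.$$

**Remark 3 (Other divergences).** The students in Theorems 2 and 3 make the laws in (2) exactly equal. The lower bounds therefore persist if the training loss uses MMD or an $f$-divergence, with any positive time weights.

**Distillation followed by isolation.** Set $\varepsilon=0$ and delete the teacher from every term of (2) except the first:
$$\mathcal L_{\rm mix}(f)=W_1\big((f_1)_\sharp q_{\tau_1},(G_1)_\sharp q_{\tau_1}\big)+\sum_{k=2}^NW_1\big((f_k)_\sharp q_{\tau_k},(f_{k-1})_\sharp q_{\tau_{k-1}}\big).$$
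The terms with $k\ge2$ are those of the isolation loss in [DCWY24].

**Theorem 4 (Optimal use of a teacher).** *Let $\delta\ge n^{-1/2}$.*

*(a) Let Assumption 1 hold. Let $G_1$ be the ODE map of an $L$-Lipschitz, possibly data-dependent score with $\sup_t\mathbb E\|s_t-\nabla\log p_t\|_{L^2(p_t)}\le\delta$. Take $h=(n\delta^2)^{-2/(d+2)}$, $R\ge L$ and $T\ge\log(nR)$. Every minimizer of $\mathcal L_{\rm mix}$ satisfies*
$$\mathbb EW_1((f_N)_\sharp\gamma,p)\lesssim\delta\,(n\delta^2)^{-2/(d+2)}.$$

*(b) If $\delta\le n^{-1/(d+4)}$, every estimator based on $s$ and the data has risk at least a constant times this rate, for some pair $(p,s)$ as in (a).*

**Remark 4.** The proof of (b) uses one fixed $s$. Taking $\delta=n^{-1/(d+4)}$ shows that no method based on the data alone beats $n^{-3/(d+4)}$, which equals $\omega_n(n^{-1/(d+4)})$. Together with Theorem 2(b), this shows that for $R\ge C_0$, no admissible teacher fitted to the data brings the worst-case risk of (2) below order $\max\{\omega_n(\rho),n^{-3/(d+4)}\}$.

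## 5 Proof for Consistency Distillation

### 5.1 Technical Overview

At a node $\tau$ with noise level $r$, training sees $q_\tau$, while exact sampling passes through $p_\tau$. These densities differ by about $\eta=(nr^d)^{-1/2}$, with a sign that changes over distances of order $r$.

We construct a map that preserves $q_\tau$ exactly and stretches each cell of width $r$ across a length $\ell\asymp Rr$. One binary choice per cell makes all the local discrepancies move the mean of $p_\tau$ in the same direction. The mean then moves by order $\ell\eta$, and Lemma 1 turns this into an error of the student.

The three lemmas below are proved in Appendix B. Theorems 1, 3 and 4 are proved in Appendix C.

### 5.2 Residual of the Empirical Marginals

The exact flow does not carry $q_{\tau_k}$ to $q_{\tau_{k-1}}$. The upper bounds rest on the total size of this mismatch.

**Lemma 2.** *Under Assumption 1,*
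$$\mathbb E\Big[W_1(q_{\tau_1},p_{\tau_1})+\sum_{k=2}^NW_1\big((\Phi_k)_\sharp q_{\tau_k},q_{\tau_{k-1}}\big)\Big]\lesssim\omega_n(\sigma).$$
*With TV in place of $W_1$, the bound is $(n\sigma^d)^{-1/2}$.*

### 5.3 Measure-Preserving Folds

For $(u,z)\in[0,1]\times[0,1]^{d-1}$, define
$$\Delta_\alpha(u)=\min\Big\{\frac u\alpha,\frac{1-u}{1-\alpha}\Big\},\qquad\theta(z)=\frac14\prod_i\sin(\pi z_i),$$
$$\psi(u,z)=\Delta_{1/2+\theta(z)}(u)-\Delta_{1/2-\theta(z)}(u).$$
Extended by zero, $\psi$ is a nonzero Lipschitz function with $|\psi|\le1$ and $\int_0^1\psi(u,z)\,du=0$. For a *cell* $I=x_I+[0,r]^d$, put $\psi_I(x)=\psi((x-x_I)/r)$.

Fix an integer $J\ge2$ with $\ell=Jr\le\frac13$. The *blocks* are the cubes of the lattice $3\ell\mathbb Z^d$ contained in $[0,1]^d$. Each block is tiled by $(3J)^d$ cells. A cell is *active* if it lies in the central cube of side $\ell$ of its block, but not in that cube's last layer in direction $e_1$. The active cells have total volume at least $6^{-d}/2$.

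For $\kappa\le\frac12$, call a block *flat* for a density $q$ if, for some $\bar q>0$,
$$|q-\bar q|\le\kappa\bar q\quad\text{and}\quad r|\nabla q|\le\bar q\qquad\text{on the block.}$$

**Lemma 3 (Folding).** *Let $q,\mu$ be probability densities, with $q$ positive and $C^1$. There are $CJ$-Lipschitz maps $S_\pm$ that preserve $q$, map each block into itself, and equal the identity off the blocks, such that $D=(S_+-S_-)\cdot e_1$ satisfies $|D|\le\ell$ and*
$$\int D\,d\mu\ge\ell\sum_I\Big(\Big|\int\psi_I(\mu-q)\Big|-16\kappa\int_I|\mu-q|\Big).\tag{5}$$
*The sum runs over the active cells of flat blocks, and $C$ depends only on $d$.*

### 5.4 Local Fluctuations

**Lemma 4.** *Let Assumption 1 hold, and let $\tau\le3$, $r=\sigma_\tau$ and $\eta=(nr^d)^{-1/2}\le1$. For a cell $I$, set*
$$Z_I=\sup_I\big(|q_\tau-p_\tau|+r|\nabla(q_\tau-p_\tau)|\big),\qquad Y_I=r^{-d}\int\psi_I(q_\tau-p_\tau).$$
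*Then $\|Z_I\|_{L^2}\lesssim\eta$, and $\mathbb P(Z_I>u)\le3e^{-cu^2/\eta^2}$ for $0<u\le1$. If $I\subset[0,1]^d$ and $r$ is below a constant, then $\mathbb E|Y_I|\gtrsim\eta$.*

### 5.5 Proof of the Main Theorem

We choose constants in this order: $\kappa$ small, $K$ large, $c_1$ small, and finally $c_0$ small and $C_0$ large.

**Step 1: the node.** Let $\tau=\tau_k$ be the first node with $k\ge1$ and $\sigma_\tau\ge(K\log R/n)^{1/d}$. Put $r=\sigma_\tau$ and $\eta=(nr^d)^{-1/2}$. Since $\sigma_{\tau_j}^2\le2\sigma_{\tau_{j-1}}^2$ for $j\ge2$,
$$\rho\le r\le\sqrt2K^{1/d}\rho,\qquad \tau\asymp r^2,\qquad r\eta\asymp\omega_n(\rho).$$
Assumption 2 gives
$$\operatorname{Lip}(F_k-\mathrm{id})+|F_k(0)|\lesssim\tau,\tag{6}$$
and the left side is at most $\frac12$ when $c_0$ is small.

Set $J=\lfloor c_1\min\{R,1/r\}\rfloor\ge2$ and $\ell=Jr\le c_1$. Apply Lemma 3 with $q=q_\tau$ and $\mu=p_\tau$. For small $c_1$, the maps $S_\pm$ meet the hypotheses of Lemma 1. Hence
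$$4\mathcal E_R\ge\int D\,d\nu.\tag{7}$$

**Step 2: the gain.** By Lemma A, $p_\tau\asymp1$ and $|\nabla p_\tau|\lesssim1$ on $[0,1]^d$. So, for small $c_1$, a block is flat as soon as all its cells have $Z_I\le c\kappa$. We have $\eta^{-2}\ge K\log R$ and $J\le R$. By Lemma 4, a given block therefore fails to be flat with probability at most
$$3(3R)^d\exp(-c\kappa^2K\log R)\le\kappa^2.$$
Since $|Y_I|\le Z_I$, Cauchy–Schwarz gives, for each active cell,
$$\mathbb E\big[\mathbf 1_{\rm flat}\,(|Y_I|-16\kappa Z_I)\big]\ge\mathbb E|Y_I|-17\kappa\|Z_I\|_{L^2}\gtrsim\eta.$$
Multiplying by $r^d$ and summing in (5) yields
$$\mathbb E\int D\,dp_\tau\gtrsim\ell\eta=Jr\eta.\tag{8}$$

**Step 3: the exact teacher.** Here $F_k^{-1}\circ F_N$ is $2\Lambda$-Lipschitz and pushes $p_T$ to $p_\tau$. Thus $W_1(\nu,p_\tau)\lesssim e^{-T}\le1/n$. As $D$ is $CJ$-Lipschitz, (7) and (8) give
$$4\,\mathbb E\mathcal E_R\ge J(cr\eta-C/n).$$
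We have $r\eta\ge n^{-1/2}$, and $\rho\le c_0$ forces $n$ to be large. This proves (a).

**Step 4: any teacher.** Let $e_G=W_1((F_N)_\sharp\gamma,p)$ and $\nu^*=(F_k^{-1})_\sharp p$. Then $W_1(\nu,\nu^*)\le2e_G$.

The density of $\nu^*$ is $p(F_k(x))|\det\nabla F_k(x)|$ almost everywhere. By (6) and Lemma A, it equals $p(x)+O(\tau)$ on $[0,1]^d$. The same argument with $\Phi_{0\leftarrow\tau}$ gives $p_\tau(x)=p(x)+O(\tau)$ there. Consequently $|\int D\,d(\nu^*-p_\tau)|\lesssim\ell r^2$, and
$$4\,\mathbb E\mathcal E_R\ge J\big(cr\eta-Cr^3-C\,\mathbb Ee_G\big).$$
The condition $\rho\le c_0n^{-1/(d+4)}$ ensures $Cr^3\le cr\eta/2$. If $\mathbb Ee_G\le c_0\omega_n(\rho)$, we obtain (4). Otherwise we use $\mathcal E_R\ge e_G$, which holds because $F$ is itself a minimizer. This proves (b). ∎

## 6 Conclusion

The Wasserstein distillation loss allows a student to turn small-scale sampling noise and score error into a shift $R$ times larger. Its worst-case guarantee cannot be improved beyond the rates above, but restricting the teacher to the first interval removes the amplification.

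The lower bounds concern the worst global minimizer and do not say which minimizer an optimizer finds. Our constants depend on $d$, and a gap of at most $\sqrt{\log R}$ remains on the finest grids.

## Appendix A: Some Useful Estimates

**Lemma A.** *Under Assumption 1, uniformly in $0\le s\le t$:*

1. *$p_t\lesssim1$ and $|b_t(x)|\lesssim1+|x|$. On each fixed ball, $p_t\asymp1$ and $|\nabla p_t|\lesssim1$.*
2. *If $t-s\le2$, then $\operatorname{Lip}(\Phi_{s\leftarrow t}-\mathrm{id})+|\Phi_{s\leftarrow t}(0)|\lesssim t-s$. If $s\le2$, then $\operatorname{Lip}\Phi_{s\leftarrow t}\lesssim1$.*
3. *$W_1(q_t,p_t)\le e^{-(t-s)}W_1(q_s,p_s)$ and $W_1(p_\varepsilon,p)\lesssim\varepsilon$. Each of $W_1(p_T,\gamma)$, $\mathbb EW_1(q_T,\gamma)$ and $\mathbb E\,\mathrm{TV}(q_T,\gamma)$ is $O(e^{-T})$.*

*Proof.* (1) Integrating
$$p_t(x+y)\ge p_t(x)\exp\big(y\cdot\nabla\log p_t(x)-L|y|^2/2\big)$$
over $y$ gives $p_t(x)\le(L/2\pi)^{d/2}$. The score has mean zero, so $|\nabla\log p_t(0)|\le L\,\mathbb E|X_t|\lesssim1$. Thus $\log p_t$ has bounded gradient on each fixed ball. A large fixed ball holds half the mass, which gives the lower bound on $p_t$.

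(2) Apply Grönwall's inequality to (1). It also bounds $\operatorname{Lip}\Phi_{0\leftarrow s}^{-1}$ for $s\le2$, and $\Phi_{s\leftarrow t}=\Phi_{0\leftarrow s}^{-1}\circ\Phi_{0\leftarrow t}$.

(3) Coupling the added noises shows that the diffusion contracts $W_1$ by $e^{-(t-s)}$, and $\gamma$ is stationary. Next, $W_1(p_\varepsilon,p)\le\int_0^\varepsilon\mathbb E|b_t(X_t)|\,dt$. Finally, Pinsker's inequality gives $\mathrm{TV}(\mathcal N(m_Tx,\sigma_T^2I),\gamma)\lesssim m_T(1+|x|)$. ∎

## Appendix B: Proofs in Section 5

### B.1 Proof of Lemma 2

Let $j_t=\nabla q_t-q_t\nabla\log p_t$. The Fokker–Planck equation reads $\partial_tq_t=\operatorname{div}(q_tb_t)+\operatorname{div}j_t$. For $\varphi\in C_c^1$ and $0<s<t$, the function $\varphi_u=\varphi\circ\Phi_{s\leftarrow u}$ satisfies $\partial_u\varphi_u=b_u\cdot\nabla\varphi_u$. Therefore
$$\int\varphi\,d\big((\Phi_{s\leftarrow t})_\sharp q_t-q_s\big)=\int_s^t\!\!\int\varphi_u\operatorname{div}j_u\,dx\,du=-\int_s^t\!\!\int\nabla\varphi_u\cdot j_u\,dx\,du.\tag{9}$$

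By (9) and Lemma A(2), the sum of the $W_1$ terms is at most $C\int_{\tau_1}^\infty\|j_t\|_{L^1}dt$. The same bound holds for $W_1(q_{\tau_1},p_{\tau_1})$: take $s=\tau_1$ and let $t\to\infty$, noting that $W_1((\Phi_{s\leftarrow t})_\sharp q_t,p_s)\lesssim W_1(q_t,p_t)\to0$. The sum of the TV terms with $k\ge2$ is at most $\int_{\tau_1}^\infty\|\operatorname{div}j_t\|_{L^1}dt$.

**A variance bound.** Let $K_t$ be the $\mathcal N(0,\sigma_t^2I)$ density and $\eta_t=(n\sigma_t^d)^{-1/2}$. For a function $g$, let $H_g(x)$ be the centered version of $\frac1n\sum_iK_t(x-m_tx^i)g(x^i,x)$. We claim that
$$\mathbb E\|H_g\|_{L^1}\lesssim\min\{1,\eta_t\}\,\|g(X,X_t)\|_{L^4}.\tag{10}$$
The triangle inequality gives the bound with $1$. For the other bound, $K_t\le\sigma_t^{-d}$ implies
$$\mathbb E|H_g(x)|\le\eta_t\big(\mathbb E[K_t(x-m_tX)|g(X,x)|^2]\big)^{1/2}.$$
By Cauchy–Schwarz with the weight $(1+|x|)^{d+1}$, the integral in $x$ is at most
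$$C\eta_t\big(\mathbb E[(1+|X_t|)^{d+1}|g(X,X_t)|^2]\big)^{1/2}.$$
A second Cauchy–Schwarz proves (10). Taking $g=1$ bounds $\mathbb E\,\mathrm{TV}(q_{\tau_1},p_{\tau_1})$.

**The flux.** Let $M(x)=\mathbb E[X\mid X_t=x]$. Then
$$\|X-M(X_t)\|_{L^8}\le2\min\{\|X\|_{L^8},(\sigma_t/m_t)\|Z\|_{L^8}\}\lesssim\sigma_t.$$
We use Tweedie's formula $\nabla\log p_t=(m_tM-x)/\sigma_t^2$, the identity $\nabla M=(m_t/\sigma_t^2)\operatorname{Cov}(X\mid X_t=x)$, and $\mathbb Ej_t=0$. They give $j_t=(m_t/\sigma_t^2)H_{g_1}$ and $\operatorname{div}j_t=(m_t/\sigma_t^2)H_{g_2}$, where
$$g_1(y,x)=y-M(x),\qquad g_2(y,x)=-\frac{(x-m_ty)\cdot(y-M(x))+m_t\operatorname{tr}\operatorname{Cov}(X\mid X_t=x)}{\sigma_t^2}.$$
At $(X,X_t)$ these have $L^4$ norms $O(\sigma_t)$ and $O(1)$. Apply (10) and substitute $v=\sigma_t$, so that $dt=v\,dv/m_t^2$:
$$\int_{\tau_1}^\infty\mathbb E\|j_t\|_{L^1}dt\lesssim\int_\sigma^1\frac{\min\{1,(nv^d)^{-1/2}\}}{\sqrt{1-v^2}}\,dv\lesssim\omega_n(\sigma),$$
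$$\int_{\tau_1}^\infty\mathbb E\|\operatorname{div}j_t\|_{L^1}dt\lesssim\int_\sigma^1\frac{(nv^d)^{-1/2}}{v\sqrt{1-v^2}}\,dv\lesssim(n\sigma^d)^{-1/2}.$$
The first estimate uses $d\ge3$. ∎

### B.2 Proof of Lemma 3

We define a map $S_\xi$ for every assignment of signs $\xi_I$ to the active cells. It is the identity outside the flat blocks. Translate a flat block to $[-\ell,2\ell]^d$ and write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$.

**Breakpoints.** Put $\lambda(y)=(\ell-\operatorname{dist}(y,[0,\ell]^{d-1}))_+$. For $1\le j\le J-1$, define $\theta_j(y)=\xi_I\theta((y-y_I)/r)$ when $y$ lies in the cross-section $y_I+[0,r]^{d-1}$ of the active cell $I$ of layer $j$. Set $\theta_j=0$ outside $[0,\ell]^{d-1}$. Divide $[0,\lambda(y)]$ into $2J-1$ pieces at the points
$$a_0=0,\qquad a_{2j-1}=\big(j-\tfrac12+\theta_j\big)\frac\lambda J,\qquad a_{2j}=j\frac\lambda J,\qquad a_{2J-1}=\lambda.$$
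Each $a_i$ is a $C$-Lipschitz function of $y$, and each piece has length at least $\lambda/(4J)$.

**The map.** For $0\le a<b\le\ell$ and $\alpha\in[0,1]$, let
$$H_{a,b,y}(\alpha)=\frac{\int_0^\alpha q(a+(b-a)v,y)\,dv}{\int_0^1q(a+(b-a)v,y)\,dv}.$$
Flatness gives
$$\tfrac13\le H'\le3,\qquad|H(\alpha)-\alpha|\le4\kappa,\qquad|\nabla_{a,b,y}H|\le C/r.\tag{11}$$
The inverse in $\alpha$ satisfies the same bounds, with a larger $C$.

Where $\lambda>0$, let $\alpha_i$ be $(u-a_{i-1})/(a_i-a_{i-1})$ clipped to $[0,1]$, and put
$$U(u,y)=\sum_{i=1}^{2J-1}(-1)^{i-1}H_{a_{i-1},a_i,y}(\alpha_i).$$
Thus $U$ rises from $0$ to $1$ on odd pieces and falls from $1$ to $0$ on even pieces. Define
$$S_\xi(u,y)=\big(\lambda H_{0,\lambda,y}^{-1}(U),\,y\big)\qquad\text{if }\lambda(y)>0\text{ and }0\le u\le\lambda(y),$$
and $S_\xi(u,y)=(u,y)$ otherwise.

**Preservation of $q$.** Fix $y$. Under the normalized restriction of $q(\cdot,y)$ to any one piece, $U$ is uniform on $[0,1]$. Hence $S_\xi$ sends this restriction to the normalized restriction of $q(\cdot,y)$ to $[0,\lambda]$. Summing over the pieces shows that $q(\cdot,y)$ is preserved. Fubini's theorem gives $(S_\xi)_\sharp q=q$.

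**Lipschitz constant.** The two definitions agree at $u=0$ and $u=\lambda$. So the map just defined is locally Lipschitz on the convex open set $\{\lambda>0\}$. Inside piece $i$, all other terms of $U$ are locally constant, and $|\nabla\alpha_i|\lesssim J/\lambda$. By (11) and $\lambda\le Jr$,
$$|\nabla U|\lesssim\frac J\lambda+\frac1r\lesssim\frac J\lambda,\qquad\|\nabla S_\xi\|\lesssim1+\lambda\Big(|\nabla U|+\frac1r\Big)\lesssim J.$$
If $\lambda(y')=0$, then $|S_\xi(u,y)-(u,y)|\le\lambda(y)\le|y-y'|$. So the bound $CJ$ holds on the whole block. The map is the identity on the boundary of the block, so the bound survives gluing the blocks together.

**The gain.** Consider an active cell $I$ with rescaled coordinates $(v,z)\in[0,1]^d$. Using (11) twice, the first coordinate of $S_\xi$ is within $8\kappa\ell$ of $\ell\Delta_{1/2+\xi_I\theta(z)}(v)$.

Take $S_\pm=S_{\pm\xi}$. Then $D$ vanishes outside the active cells of flat blocks, and on each such cell
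$$|D|\le\ell,\qquad|D-\ell\xi_I\psi_I|\le16\kappa\ell.$$
Both maps preserve the restriction of $q$ to $[0,1]^d$, so $\int D\,dq=0$ and $\int D\,d\mu=\int D(\mu-q)$. Choosing $\xi_I$ to be the sign of $\int\psi_I(\mu-q)$ proves (5). ∎

### B.3 Proof of Lemma 4

We use Bernstein's inequality in moment form [BLM13, Chapter 2]. A sum of independent centered variables, each bounded by $b$ and with total variance $v$, has $L^k$ norm at most $C(\sqrt{kv}+kb)$ for $k\ge1$.

By Lemma A, $m_\tau X$ has a bounded density. For $|\beta|\le d+2$, the quantity $r^{|\beta|}\partial^\beta(q_\tau-p_\tau)(x)$ is therefore an average of $n$ centered variables whose size and variance are both $O(r^{-d})$. Its $L^k$ norm is $O(\sqrt k\,\eta+k\eta^2)$.

Rescale $I$ to the unit cube. The Sobolev embedding $W^{d+2,1}\subset C^1$ and Minkowski's inequality give $\|Z_I\|_{L^k}\lesssim\sqrt k\,\eta+k\eta^2$. The case $k=2$ is the first claim. Markov's inequality with $k=cu^2/\eta^2$ gives the tail bound, which is trivial when this $k$ is below $1$.

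For the last claim, let $\Psi=\psi*\gamma$. It is a Schwartz function, it is real analytic, and it is nonzero because the Fourier transform of $\gamma$ has no zeros. We have $Y_I=\eta^2\Sigma$, where $\Sigma$ is the centered sum of the variables $\Psi((m_\tau x^i-x_I)/r)$.

By Lemma A, each of these variables has second moment $\asymp r^d$, and first and fourth absolute moments $O(r^d)$. For small $r$, it follows that $\mathbb E\Sigma^2\asymp\eta^{-2}$ and $\mathbb E\Sigma^4\lesssim\eta^{-4}$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\gtrsim\eta^{-1}.\qquad∎$$

## Appendix C: Proofs of the Remaining Theorems

### C.1 Proof of Theorem 1

Let $f$ have zero loss and put $\mu_k=(f_k)_\sharp q_{\tau_k}$. Then $\mu_1=(G_1)_\sharp q_{\tau_1}$, and $W_1(\mu_k,\mu_{k-1})\le R\,W_1((G_k)_\sharp q_{\tau_k},q_{\tau_{k-1}})$ for $k\ge2$. Hence
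$$\mathcal E_R\le R\,W_1(\gamma,q_T)+R\sum_{k=2}^NW_1\big((G_k)_\sharp q_{\tau_k},q_{\tau_{k-1}}\big)+W_1\big((G_1)_\sharp q_{\tau_1},p\big).\tag{12}$$
The function $|G_k-\Phi_k|$ is $Ch$-Lipschitz. So Lemma A(3) gives
$$W_1\big((G_k)_\sharp q_{\tau_k},(\Phi_k)_\sharp q_{\tau_k}\big)\le\delta_k+Che^{-(k-1)h}W_1(q_{\tau_1},p_{\tau_1}).\tag{13}$$
The coefficients $he^{-(k-1)h}$ have a bounded sum. Moreover, $W_1((\Phi_1)_\sharp q_{\tau_1},p)\lesssim W_1(q_{\tau_1},p_{\tau_1})+\varepsilon$. Insert these bounds into (12), and apply Lemma 2 and $e^{-T}\le1/n\le\omega_n(\sigma)$. This proves the first claim.

Push-forwards do not increase total variation. So (12) holds in TV without the factors $R$, and with $p_\varepsilon$ in place of $p$. For $G_k=\Phi_k$, Lemmas 2 and A give the second claim. ∎

### C.2 Proof of Theorem 3

Here $b_t=0$ and $\Phi_k=\mathrm{id}$. Let $\tilde\psi$ be the $\mathbb Z^d$-periodic extension of $\psi$, and put $v(u,y)=\int_0^u\tilde\psi(u',y)\,du'$. Since $\tilde\psi$ has mean zero over each period in $u$, the function $v$ is Lipschitz and $|v|\le1$. Fix $a=a(d)\in(0,\frac12]$ with $a\operatorname{Lip}v\le\frac12$.

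Choose a node $\tau=\tau_k\in[\varepsilon+1,\varepsilon+2]$. Let $\chi$ be the tent function that equals $1$ at $\tau$ and vanishes outside $(\varepsilon,\tau+1)$. Then $|\chi'|\le1$, and $\chi(T)=0$ for large $n$. Define
$$V_t(x)=x+a\delta\chi(t)v(x/\delta)e_1,\qquad s_t(x)=-x+\frac{a\delta\chi'(t)v(x/\delta)}{1+a\chi(t)\tilde\psi(x/\delta)}\,e_1.$$
The field $x+s_t(x)$ is bounded by $\delta$, is $C$-Lipschitz, and vanishes for $t>4$. Along solutions of $\dot x=-x-s_t(x)$, the value $V_t(x)$ is constant. Hence $F_j=V_{\tau_j}$. The teacher is therefore admissible, with $F_N=\mathrm{id}$ and $\sum_j\delta_j\le4\delta$.

The measure $\nu$ of Lemma 1 has density $\gamma(V_\tau(x))(1+a\tilde\psi(x/\delta))$. Apply Lemma 3 with
$$q=q_\tau,\qquad\mu=\nu,\qquad r=\delta,\qquad\kappa=\|\psi\|_{L^2}^2/32,\qquad J=\lfloor c_1\min\{R,1/\delta\}\rfloor.$$
Let $\zeta$ be the $C^1$ norm of $q_\tau-\gamma$ on $[0,1]^d$. Cover this cube by a bounded number of cubes of side $\sigma_\tau\asymp1$. Lemma 4 shows that, for large $n$, $\zeta$ is below any prescribed constant with probability at least $\frac12$.

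On that event all blocks are flat, provided $c_1$ is small. On each active cell,
$$\nu-q_\tau=a\gamma(x_I)\psi_I+O(\delta+\zeta).$$
Each summand in (5) is thus at least
$$\delta^d\Big(\tfrac12a\gamma(x_I)\|\psi\|_{L^2}^2-C(\delta+\zeta)\Big)\gtrsim\delta^d.$$
Lemma 1 gives $\mathcal E_R\gtrsim J\delta\asymp\min\{1,R\delta\}$ on this event. ∎

### C.3 Proof of Theorem 4

**(a)** The student $f_k^*=\Phi_{0\leftarrow\tau_k}$ is feasible. For any minimizer $f$, the triangle inequality gives
$$W_1((f_N)_\sharp\gamma,p)\le R\,W_1(\gamma,q_T)+\mathcal L_{\rm mix}(f^*)+W_1\big((G_1)_\sharp q_{\tau_1},p\big).$$
The first term of $\mathcal L_{\rm mix}(f^*)$ is bounded by (13). For $k\ge2$, its $k$-th term is at most $L\,W_1((\Phi_k)_\sharp q_{\tau_k},q_{\tau_{k-1}})$. The last term of the display is bounded as in C.1. By (3) and Lemma 2, the expected error is at most
$$C\big(n^{-1}+\delta h+n^{-1/2}h^{-(d-2)/4}\big).$$
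For the stated $h$, the last two terms both equal $\delta(n\delta^2)^{-2/(d+2)}$, and they dominate the first.

**(b)** Let $r=1/\lceil(n\delta^2)^{1/(d+2)}\rceil$ and $a=c\delta r$, with $c$ small. The condition $\delta\le n^{-1/(d+4)}$ gives $a/r^2\le2c$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with integral zero. Let $\varphi_I(x)=\varphi((x-x_I)/r)$ for the $r^{-d}$ cells tiling $[0,1]^d$. For signs $\xi$, define
$$p^\xi=\gamma+a\sum_I\xi_I\varphi_I=\gamma\,(1+g_\xi),\qquad s_t(x)=-x.$$

We first check the assumptions. We have $\|\nabla^ig_\xi\|_\infty\lesssim ar^{-i}$ for $i=0,1,2$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Then $b_t=\nabla\log(1+P_tg_\xi)$ and $\nabla P_t=e^{-t}P_t\nabla$. For small $c$, it follows that
$$|g_\xi|\le\tfrac12,\qquad|b_t|\le\delta e^{-t},\qquad\|\nabla b_t\|\le e^{-2t}.$$
So $p^\xi$ has a Gaussian tail, its scores and flow maps are $2$-Lipschitz, and $s$ has error at most $\delta$.

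Test functions of the form $r\sum_I\pm\varphi_I$ are $C$-Lipschitz. Every estimate $\hat\mu$ therefore satisfies
$$W_1(\hat\mu,p^\xi)\gtrsim r\sum_I\Big|\int\varphi_I\,d(\hat\mu-p^\xi)\Big|.$$
Flipping $\xi_I$ changes $\int\varphi_I\,dp^\xi$ by $2ar^d\|\varphi\|_{L^2}^2$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cna^2r^d\le Cc^2$. Their total variation distance is thus at most $\frac12$.

By the two-point testing bound, each summand has expectation $\gtrsim ar^d$ when $\xi$ is uniform. Hence some $\xi$ has risk
$$\gtrsim ar\asymp\delta(n\delta^2)^{-2/(d+2)}.\qquad∎$$
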